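# The Sampling Cost of Bayesian Optimality in Finite-Horizon Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling (TS) needs one posterior sample per period, and the Bayesian optimal policy (Opt) needs the solution of a Bellman equation. Min, Maglaras, and Moallemi placed both in one family of information relaxation sampling policies. We ask how close a policy can come to Opt with a given number of sampled futures.

For every $\varepsilon>0$ we construct an information relaxation sampling policy and a performance bound that differ by at most $\varepsilon$ times the optimal Bayesian regret, plus $1/T$. The guarantee holds for every prior on rewards in $[0,1]$, including correlated and nonparametric priors. For fixed $\varepsilon$ and a fixed number of arms, the run time is polynomial in the horizon $T$.

We then show that an exponential price for accuracy is unavoidable, even with three independent arms. With $N$ sampled futures, the smallest achievable worst-case loss relative to Opt is
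$$\sqrt T\big/(\log N)^{\Theta(1)},$$
for budgets ranging from polynomial to stretched exponential in $T$. Polynomial effort therefore improves on the $O(\sqrt T)$ guarantee of TS by a power of $\log T$, and by no more.

## 1. Introduction

A multi-armed bandit (MAB) with a known prior is a Markov decision process whose state is the current belief. Under geometric discounting, with independent arms, the optimal policy can be found one arm at a time (Gittins, 1979). With a finite horizon this decomposition fails, and for general reward models the number of beliefs grows exponentially with the horizon. In practice one uses a heuristic such as Thompson sampling (Thompson, 1933), which requires only the ability to sample from the posterior.

Information relaxation (Brown et al., 2010) lets the decision maker (DM) see the future and charges her a penalty for using it. Min et al. (2019) turned this device into a family of policies, called *information relaxation sampling* (IRS). An IRS policy samples a future, solves a penalized deterministic problem, and takes the first action of the solution. Each penalty also gives an upper bound on the optimal value. Their simplest penalty yields TS, and the ideal penalty yields Opt.

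Their intermediate penalties improve on TS in experiments. However, their guarantees on the gap between policy and bound all have the order $\sqrt{KT\log T}$ with $K$ arms, the same as for TS. This leaves open the central question about the framework: how much of the distance from TS to Opt can be covered at a tractable cost?

We answer this question for algorithms that access the prior as TS does, through a sampler. In particular,

1. we give IRS policies and bounds that attain and certify the optimal Bayesian regret within a factor $1+\varepsilon$, up to an additive $1/T$, for every prior and in time $T^{O(K\log K/\varepsilon)}$;
2. we prove that any algorithm with this guarantee needs $\exp(\varepsilon^{-\Omega(1)})$ samples, even for three independent arms;
3. and we determine the best worst-case loss achievable with $N$ samples, up to the exponent of $\log N$.

Earlier guarantees relative to Opt are of a different kind. Lai (1987) attains the optimal Bayesian regret asymptotically, for a fixed smooth prior on an exponential family. Guha and Munagala (2013) approximate the total reward within a constant factor, which allows linear regret. Sellke and Valiant (2026) show that TS is within a factor two of optimal for the number of suboptimal pulls, without weighting them by their cost. Sparse sampling (Kearns et al., 2002) applies to every prior, but its cost is exponential in the horizon. Iterating the dual bound reaches the optimal value after a number of rounds that grows with the horizon (Chen et al., 2020). The closest analogue of our first result is the scheme of Goldberg and Chen (2018) for optimal stopping, which is polynomial in the horizon at fixed accuracy.

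The familiar lower bounds do not address our question. The minimax regret bound of order $\sqrt{KT}$ applies to Opt as well, so it says nothing about the distance to Opt. Hardness results for general decision processes (Kearns et al., 2002) and restless bandits (Papadimitriou and Tsitsiklis, 1999) use a state that can store many past decisions. In a three-armed bandit, once the reward sequences are fixed, past decisions leave no trace except three pull counts.

Our algorithm combines geometrically growing blocks of pulls, as in Auer et al. (2002), with the multilevel estimator of Beck et al. (2023). See also Syed and Wang (2023) for multilevel estimation of nested expectations. The lower bound uses the sum-check protocol (Lund et al., 1992), the query complexity of polynomial summation (Juma et al., 2009), and secret sharing (Shamir, 1979). Its main new ingredient is a construction in which three independent arms, interacting only through their common deadline, force the DM to carry out an interactive proof.

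## 2. Finite-horizon Bayesian Multi-armed Bandit

### 2.1. Problem

There are $K\ge2$ arms and $T\ge2$ periods. A parameter $\theta=(\theta_1,\dots,\theta_K)$ is drawn from a prior on a standard Borel space. The $n$th pull of arm $a$ yields $R_{a,n}\in[0,1]$. Given $\theta$, the rewards are independent, and those of arm $a$ have a common distribution determined by $\theta_a$, with mean $\mu_a$. The arms are *independent* if the $\theta_a$ are. The *outcome* is $\omega=(\theta,(R_{a,n}))$.

A non-anticipating policy $\pi$ has expected total reward $V(\pi)$, and Opt attains the maximum $V^*$. Let $\Delta_a=\max_b\mu_b-\mu_a$, and let $N_a^\pi$ be the number of pulls of arm $a$ under $\pi$. The conventional benchmark and the Bayesian regret are
$$W^{\rm TS}=T\,\mathbb E\big[\max_a\mu_a\big],\qquad {\rm Reg}(\pi)=W^{\rm TS}-V(\pi)=\mathbb E\Big[\sum_a\Delta_aN_a^\pi\Big].$$
We write ${\rm Reg}^*={\rm Reg}({\rm Opt})$. For every prior on rewards in $[0,1]$, Bubeck and Liu (2013, Theorem 1) prove that
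$${\rm Reg}^*\le{\rm Reg}({\rm TS})\le14\sqrt{KT}.\tag{1}$$

### 2.2. Sampling Model

A *state* $h$ lists the rewards observed so far from each arm. A *call* to the sampler takes a state, real or hypothetical, and returns an independent draw from the posterior of the outcome: the means $\mu_a$ and the first $T$ rewards of each arm. This is the sampling step of every IRS policy.

An algorithm knows $K$ and $T$, observes its own rewards, and learns about the prior through calls. Its *budget* $N$ is the maximal number of calls it makes over the whole horizon. When we state run times, calls and arithmetic operations have unit cost. Statements about all states are understood up to null sets.

## 3. Information Relaxation Sampling with Blocks

Fix $\varepsilon\in(0,1]$.

**The block problem.** A *block* on an arm that has been pulled $n$ times pulls it until its count is $\lfloor(1+\varepsilon)(n+1)\rfloor$, or until the horizon ends. A *block policy* makes decisions only between blocks. Each complete block multiplies $n+1$ by more than $1+\varepsilon$. Hence an arm receives at most $m$ blocks, and there are at most $d$ decisions, where
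$$m=\lceil\log_{1+\varepsilon}(T+1)\rceil,\qquad d=Km.$$

When the horizon ends with counts $(n_a)$, we add the means to the state and charge the cost $U(h)=\sum_a\Delta_an_a\in[0,T]$. At the other states we set
$$Q(h,a)=\mathbb E[U(h')\mid h,a],\qquad U(h)=\min_aQ(h,a),$$
where $h'$ is the state after a block on arm $a$. One call produces a sample of $h'$. The smallest regret of a block policy is ${\rm Reg}^B=U(\emptyset)$.

**Lemma 1 (Blocks).** For every prior, ${\rm Reg}^*\le{\rm Reg}^B\le(1+\varepsilon){\rm Reg}^*$.

**Estimating the value function.** The block problem has logarithmic depth. Plain nested simulation would still be superpolynomial, since it needs polynomially many samples at each level. We use instead a finite-horizon version of the estimator of Beck et al. (2023).

Let $B=36K$ and $\hat U_0\equiv0$. For $\ell\ge1$, let $\hat U_\ell(h)=U(h)$ at terminal states. At the other states let $\hat U_\ell(h)=\min_a\hat Q_\ell(h,a)$, where
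$$\hat Q_\ell(h,a)=\sum_{j=1}^{\ell-1}\frac1{B^{\ell-j}}\sum_{i=1}^{B^{\ell-j}}\Big(\hat U_j(h'_{j,i})-\hat U_{j-1}(h'_{j,i})\Big).\tag{2}$$
The $h'_{j,i}$ are independent successors of $(h,a)$, and every recursive evaluation uses fresh randomness.

**Lemma 2 (Multilevel estimation).** If at most $k$ decisions remain at $h$, then $\hat U_\ell(h)$ has root-mean-square error at most $T4^k2^{-\ell}$. It uses at most $(12K)^{2\ell}$ calls.

**The penalty and the inner problem.** Set
$$\alpha=\frac1{9dTK2^d},\qquad \ell=\lceil2d+\log_2(T/\alpha)\rceil,\qquad J=\lceil T^2/\alpha^2\rceil.$$
For a block on arm $a$ that leads from $h$ to $h'$, draw independent successors $h''_1,\dots,h''_J$ of $(h,a)$ and define
$$z(h,a,h')=\hat U_\ell(h')-\frac1J\sum_{i=1}^J\hat U_\ell(h''_i).\tag{3}$$
Given $(h,a)$, this penalty has mean exactly zero, whatever the estimation error.

Given an outcome $\omega$, a sequence of blocks $a_1,\dots,a_k$ that exhausts the horizon determines states $h_0,\dots,h_k$. The *inner problem* is
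$$I(\omega)=\min_{a_1,\dots,a_k}\Big\{U(h_k)-\sum_{i=1}^kz(h_{i-1},a_i,h_i)\Big\}.\tag{$*$}$$
For fixed $\omega$, a state is determined by its pull counts. So $(*)$ is a shortest path problem on an acyclic graph with at most $K(m+1)^K\le K2^d$ edges. We evaluate (3) once per edge.

**IRS performance bound.** Starting from the empty state, define
$$W^\varepsilon=W^{\rm TS}-\frac{\mathbb E[I(\omega)]}{1+\varepsilon}.$$

**IRS policy.** At the start of each block, the policy $\pi^\varepsilon$ does the following.

1. Sample an outcome $\tilde\omega$ from the current posterior.
2. Solve $(*)$ for $\tilde\omega$, starting from the current state.
3. Play the first block of the solution and observe its real rewards.

## 4. Analysis

**Theorem 1 (Approximation scheme for Bayesian regret).** For every prior, with independent or correlated arms, we have $V(\pi^\varepsilon)\le V^*\le W^\varepsilon$ and
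$$W^\varepsilon-V(\pi^\varepsilon)\le\varepsilon\,{\rm Reg}^*+\frac1T.$$
In particular, ${\rm Reg}(\pi^\varepsilon)\le(1+\varepsilon){\rm Reg}^*+1/T$. Running $\pi^\varepsilon$, or drawing an unbiased sample of $W^\varepsilon$, takes $T^{O(K\log K/\varepsilon)}$ calls and operations.

The error is measured against the optimal regret of the instance at hand. The theorem therefore remains informative when that regret is logarithmic in $T$ or bounded. No regularity of the prior or of the reward distributions is required.

One would like a run time polynomial in $1/\varepsilon$ as well. The next theorem rules this out for all sampling algorithms, whether or not they are based on penalties.

**Theorem 2 (Lower bound with three arms).** There are absolute constants $c,C>0$ such that the following holds for $N\ge2$ and $T\ge C(\log N)^{10}$.

(a) For every policy with budget $N$, there is an instance with three independent arms on which
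$$V^*-V(\pi)\ \ge\ c\max\Big\{\frac{\sqrt T}{(\log N)^{120}},\ \frac{{\rm Reg}^*}{(\log N)^{60}}\Big\}.$$

(b) For every estimator of $V^*$ with budget $N$, there is such an instance on which its error is at least $c\sqrt T/(\log N)^{120}$ with probability at least $1/2$.

Both statements hold even if the algorithm has unlimited computation, knows the reward distribution for each parameter, sees the sampled parameters, and is given the posterior law of $(\mu_1,\mu_2,\mu_3)$ at every state for free.

The last provision covers the posterior means and expected maxima that appear in the penalties of Min et al. (2019). Every valid performance bound is at least $V^*$, so part (a) also bounds their suboptimality gap from below. Taking $T$ to be a large polynomial in $1/\varepsilon$ shows that the guarantee of Theorem 1 requires $\exp(\Omega(\varepsilon^{-1/60}))$ calls.

The proof is in §B.2, and it has three steps. We begin with a game against nature that can be won for sure only by knowing the sum of a hidden polynomial over a Boolean cube. We then represent the positions of the game by pull counts, so that every rule involves only one arm's count and the clock. Finally, we let the arms enforce the rules. Occasionally an arm announces that it will disclose its mean after a stated number of further pulls. The value of this announcement depends on the time left, so a mixture of announcements can favor pulling an arm at prescribed times.

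For independent arms, the upper and lower bounds can be given the same form. Let ${\rm Gap}_K(T,N)$ be the infimum, over policies with budget $N$, of the supremum of $V^*-V(\pi)$ over instances with $K$ independent arms.

**Theorem 3 (Sampling cost of optimality).** Fix $K\ge3$. There are constants $c,C>0$, depending only on $K$, such that for all sufficiently large $T$ and all $T^C\le N\le\exp(T^{1/11})$,
$$\frac{c\sqrt T}{(\log N)^{120}}\ \le\ {\rm Gap}_K(T,N)\ \le\ \frac{C\sqrt T\,\log\log N}{\log N}.$$

By (1), TS loses $O(\sqrt T)$ with $N=T$. Theorem 3 shows that a polynomial budget achieves $o(\sqrt T)$ uniformly over priors. It also shows that a loss of $T^{1/2-\delta}$, for any fixed $\delta>0$, requires $\exp(T^{\Omega(\delta)})$ calls.

## 5. Extensions

**Explicitly described priors.** The obstacle in Theorem 2 does not disappear when the algorithm can inspect the sampler.

**Corollary 1.** Fix $\delta>0$. Suppose that a randomized polynomial-time policy, given $T$ in unary and a polynomial-time posterior sampling program for three independent arms, always achieves $V^*-V(\pi)\le T^{1/2-\delta}$. Then every function in $\#\mathrm P$ can be computed in randomized polynomial time.

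**Side observations.** The proof of Theorem 1 uses rewards only as observations and through their means. It applies without change when each pull also returns a signal, provided the reward–signal pairs are independent given $\theta$, identically distributed for each arm, and generated by the sampler.

## 6. Conclusion

**Contribution to the MAB literature.** For a fixed number of arms, the sampler that implements TS suffices to approach the optimal Bayesian regret within any fixed factor above one, up to an additive $1/T$, in polynomial time. Much higher accuracy is out of reach even with three independent arms.

**Contribution to the information relaxation literature.** The passage from TS to Opt can be made quantitative. Penalties computed by simulation give a policy and a certificate of any fixed relative accuracy, and no choice of penalty avoids an exponential price for that accuracy.

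These are complexity results. The exponents are not optimized, $\pi^\varepsilon$ is not proposed as a practical algorithm, and the hard priors are artificial. We have not determined whether two arms admit a fully polynomial scheme, or whether the exponent of $T$ in Theorem 1 can be made independent of $\varepsilon$.

## References

- Auer, P., Cesa-Bianchi, N., and Fischer, P. (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Brown, D. B., Smith, J. E., and Sun, P. (2010). Information relaxations and duality in stochastic dynamic programs. *Operations Research* 58.
- Bubeck, S. and Liu, C.-Y. (2013). Prior-free and prior-dependent regret bounds for Thompson sampling. arXiv:1304.5758.
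- Chen, N., Ma, X., Liu, Y., and Yu, W. (2020). Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research* 7.
- Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society B* 41.
- Goldberg, D. A. and Chen, Y. (2018). Polynomial time algorithm for optimal stopping with fixed accuracy. arXiv:1807.02227.
- Greenhill, C. (2000). The complexity of counting colourings and independent sets in sparse graphs and hypergraphs. *Computational Complexity* 9.
- Guha, S. and Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
- Juma, A., Kabanets, V., Rackoff, C., and Shpilka, A. (2009). The black-box query complexity of polynomial summation. *Computational Complexity* 18.
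- Kearns, M., Mansour, Y., and Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15.
- Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM* 39.
- Min, S., Maglaras, C., and Moallemi, C. C. (2019). Thompson sampling with information relaxation penalties. arXiv:1902.04251, revised 2021.
- Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research* 24.
- Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.
- Shamir, A. (1979). How to share a secret. *Communications of the ACM* 22.
- Syed, Y. and Wang, G. (2023). Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095.
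- Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika* 25.

## A. Proofs for §3

### A.1. Proof of Lemma 1

The first inequality holds because block policies are policies.

For the second, run a virtual copy of Opt and supply it with real rewards in order. When it requests a reward that has already been drawn, supply that reward from storage. When it requests one that has not, play a block on that arm. This defines a non-anticipating block policy. Real pulls never fall behind virtual pulls, so the real horizon is exhausted by the time Opt's last request is served.

A block starting at count $n$ on arm $a$ is opened only if $N_a^{\rm Opt}\ge n+1$. The final real count is therefore at most $(1+\varepsilon)N_a^{\rm Opt}$, for every outcome. Multiply by $\Delta_a\ge0$, sum over $a$, and take expectations. ∎

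### A.2. Proof of Lemma 2

Let $e_\ell(k)$ be the largest root-mean-square error over states with at most $k$ remaining decisions. The claim is immediate if $k=0$ or $\ell=0$. Otherwise put $E=T4^k2^{-\ell}$ and argue by induction on $k$.

The expectation of (2) telescopes to $\mathbb E[\hat U_{\ell-1}(h')]$. Its bias is therefore at most $e_{\ell-1}(k-1)\le E/2$. Its standard deviation is at most
$$\sum_{j=1}^{\ell-1}B^{-(\ell-j)/2}\big(e_j(k-1)+e_{j-1}(k-1)\big)\le\frac{3E}4\sum_{i\ge1}(3\sqrt K)^{-i}\le\frac{3E}{8\sqrt K}.$$
The error of the minimum over $K$ actions is at most the largest absolute bias plus the Euclidean norm of the $K$ centered errors. Hence $e_\ell(k)\le E/2+3E/8\le E$.

The number of calls satisfies $c_0=0$ and
$$c_\ell\le K\sum_{j=1}^{\ell-1}B^{\ell-j}(1+c_j+c_{j-1}).$$
By induction, $c_\ell\le3K(4KB)^\ell\sum_{i\ge1}(4K)^{-i}\le(4KB)^\ell=(12K)^{2\ell}$. ∎

## B. Proofs for §4

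### B.1. Proof of Theorem 1

We state the main step for an arbitrary starting state, since it is used again in §B.3.

**Proposition 1.** Consider a block problem starting at $h_0$, in which each of at most $K$ available arms can receive at most $m$ further blocks. With $d=Km$ and $\gamma=1/(3dT)$,
$$U(h_0)-\gamma\le\mathbb E[I(\omega)\mid h_0]\le U(h_0).$$
The IRS policy has expected terminal cost at most $U(h_0)+2d\gamma$. It uses $K^{O(d+\log T)}$ calls and operations.

*Proof.* The penalties have mean zero along the path of the optimal block policy. This path is feasible in $(*)$, so $\mathbb E[I]\le U(h_0)$.

Let $z^*(h,a,h')=U(h')-Q(h,a)$ be the ideal penalty. By Lemma 2, each edge satisfies
$$\mathbb E|z-z^*|\le2\alpha+T/\sqrt J\le3\alpha.$$
Let $\Gamma$ be the sum of $|z-z^*|$ over all edges of the inner problem. Then $\mathbb E[\Gamma]\le3\alpha K2^d=\gamma$.

With the ideal penalty, the objective of $(*)$ telescopes to
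$$U(h_0)+\sum_i\big(Q(h_{i-1},a_i)-U(h_{i-1})\big).$$
Each summand is nonnegative, and it vanishes for an optimal action. For every outcome, the minimum over paths beginning with $a$ is therefore exactly $Q(h_0,a)$.

Replacing $z^*$ by $z$ changes the objective of each path by at most $\Gamma$. It follows that $I\ge U(h_0)-\Gamma$. It also follows that the first action $A$ of a minimizing path satisfies $Q(h_0,A)-U(h_0)\le2\Gamma$. The same argument applies at each of the at most $d$ decisions of the policy, and summing gives its expected cost.

Finally, $\ell=O(d+\log T)$ and $J=2^{O(d+\log T)}$. The number of calls is at most
$$d\Big(1+K2^d(J+1)\big(1+(12K)^{2\ell}\big)\Big)=K^{O(d+\log T)}.$$
The remaining work is polynomial in this number and $T$. ∎

Apply the proposition at the empty state. By Lemma 1, $\mathbb E[I]/(1+\varepsilon)\le{\rm Reg}^*$, so $W^\varepsilon\ge V^*$. Moreover,
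$$W^\varepsilon-V(\pi^\varepsilon)={\rm Reg}(\pi^\varepsilon)-\frac{\mathbb E[I]}{1+\varepsilon}\le\frac{\varepsilon\,{\rm Reg}^B}{1+\varepsilon}+3d\gamma\le\varepsilon\,{\rm Reg}^*+\frac1T.$$
The run time follows from $d=O(K\log T/\varepsilon)$. ∎

### B.2. Proof of Theorem 2

#### B.2.1. A Game against Nature

Fix $D\ge1$, a prime $q\ge12D$, and a nonempty set $\mathcal C\subseteq\mathbb F_q$. Let $f$ be a polynomial over $\mathbb F_q$ in $D$ variables, of degree at most three in each. Write
$$\Sigma(f)=\sum_{x\in\{0,1\}^D}f(x).$$

The sum-check game of Lund et al. (1992) runs as follows. The player chooses a *claim* $s_0\in\mathcal C$. In round $r=1,\dots,D$, she chooses a univariate polynomial $P_r$ of degree at most three with $P_r(0)+P_r(1)=s_{r-1}$. Nature then draws a uniform *coin* $c_r\in\mathbb F_q$, and the claim becomes $s_r=P_r(c_r)$. She wins if $s_D=f(c_1,\dots,c_D)$.

**Lemma 3 (Sum-check).** If $s_0=\Sigma(f)$, the player can win surely. Otherwise she wins with probability at most $1/4$.

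*Proof.* Let $H_r(X)=\sum_{x\in\{0,1\}^{D-r}}f(c_1,\dots,c_{r-1},X,x)$. From the correct claim, choosing $P_r=H_r$ wins. If $s_{r-1}\ne H_r(0)+H_r(1)$, then $P_r\ne H_r$, so $s_r=H_r(c_r)$ with probability at most $3/q$. A false claim thus ever becomes correct with probability at most $3D/q\le1/4$. ∎

**Lemma 4 (Hidden sum; cf. Juma et al., 2009).** If $f$ is uniformly random, then $\Sigma(f)$ is uniform and independent of the transcript of any procedure that evaluates $f$ at fewer than $2^D$ adaptively chosen points.

*Proof.* Suppose that the linear functional $\Sigma$ is a combination of evaluations at $n$ points. Apply it to products $uv$ of multilinear polynomials. The bilinear form $\Sigma(uv)$ then has rank at most $n$. In the basis of indicator polynomials of the points of $\{0,1\}^D$, its matrix is the identity. Hence $n\ge2^D$.

Now fix the procedure's randomness. A transcript with fewer than $2^D$ evaluations leaves $f$ uniform on an affine subspace. By the first paragraph, $\Sigma$ is nonconstant on this subspace, so it is uniform there. ∎

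#### B.2.2. Representing the Game by Pull Counts

Consider a walk in $\mathbb N_0^3$ that starts at zero and increases one coordinate at each *step*. Let $n(t)$ be its position after $t$ steps. The walker sees coin $c_r$ when her first coordinate reaches a prescribed value $i_r$. Given functions $\varphi_t(a,i)\in\{0,1\}$, her number of *faults* in $M$ steps is
$$F=\sum_{t=1}^M\sum_{a=1}^3\varphi_t(a,n_a(t)).$$

**Lemma 5 (Embedding).** There are $M=O(Dq^9)$, values $0<i_1<\dots<i_D\le M$, and functions $\varphi_t$ with the following properties.

(i) We have $\varphi_t\equiv0$ unless $t\in\{3,6,\dots,M\}$. The functions $\varphi_t(2,\cdot)$ and $\varphi_t(3,\cdot)$ do not depend on $f$ or the coins. The value $\varphi_t(1,i)$ depends on $c_r$ only if $i>i_r$. It depends on $f$ only if $i>i_D$, and then only through $f(c_1,\dots,c_D)$.

(ii) If $\Sigma(f)\in\mathcal C$, some strategy has $F=0$ surely.

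(iii) The walk determines, without reference to $f$, a value $s_0\in\mathcal C\cup\{\bot\}$. For every $f$ and every strategy, $\mathbb P(F\ge1)\ge\frac34\,\mathbb P(s_0\ne\Sigma(f))$.

*Proof.* Group the steps into *ticks* of three. The *offset* at tick $k$ is $o=n(3k)-(k,k,k)$. Its coordinates sum to zero. Its possible increments in one tick are the integer vectors with sum zero and entries in $[-1,2]$. At each tick we specify a set of allowed values for each coordinate, and we put $\varphi_{3k}(a,i)=1$ exactly when $i-k$ is not allowed for coordinate $a$.

*Sites.* There are $S=1+q+q^4$ sites, numbered from $0$. Site $0$ is the start, $q$ sites represent claims, and $q^4$ represent polynomials of degree at most three. Site $x$ has offset $(6x,-6x,0)$. Let $X=\{0,6,\dots,6(S-1)\}$. The walker cannot pass between two different sites in one tick. We use two operations, each lasting $6S$ ticks.

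*Hold$(Y)$*, for a set $Y$ of sites, allows $o_1\in6Y$, $o_2\in-X$, and $o_3=0$. A faultless walker must be at a site of $Y$ and stay there.

*Transfer$(u,v)$*, for sites $u\ne v$, uses a moving point $y$ that starts at site $u$. The point makes three increments $(0,-1,1)$, followed by $6|u-v|$ increments $\pm(1,-1,0)$ toward $v$. It then waits until the last three ticks, in which it makes increments $(0,1,-1)$ and arrives at site $v$. An *open* transfer allows
$$o_1\in X\cup\{y_1\},\qquad o_2\in(-X)\cup\{y_2\},\qquad o_3\in\{0,y_3\}.$$
A *closed* transfer differs only in that it requires $o_1\in X$.

In a transfer, every allowed offset is a site or equals $y$. To see this, first suppose $o_3=0$. Then $o_1=-o_2$, so $o$ is a site unless $o_1=y_1$ and $o_2=y_2$, in which case $o=y$. Next suppose $o_3=y_3\in\{1,2,3\}$. Then $o_1+o_2$ is not a multiple of six, so $o_1=y_1$ or $o_2=y_2$. The zero sum again gives $o=y$.

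The walker cannot pass between a site and a point with third coordinate three. When $y_3\le2$, we have $y_1=6u$ on the way up and $y_1=6v$ on the way down. So she can join or leave $y$ only at $u$ at the beginning, and only at $v$ at the end. An open transfer thus offers exactly two possibilities: to end at her starting site, or to go from $u$ to $v$. In a closed transfer, $y$ is forbidden when $y_1=6u\pm1$, which removes the second possibility.

*Schedule.* Begin with an open Transfer$(0,s)$ for each $s\in\mathcal C$, followed by Hold(claims). Then, for $r=1,\dots,D$, perform:

1. an open Transfer$(P(0)+P(1),\,P)$ for each polynomial $P$;
2. Hold(polynomials), whose last tick number defines $i_r$;
3. a Transfer$(P,s)$ for each polynomial $P$ and claim $s$, open exactly when $s=P(c_r)$;
4. Hold(claims).

End with Hold$(\{f(c_1,\dots,c_D)\})$. The schedule takes $M=O(Dq^9)$ steps.

Every allowed value of $o_1$ is nonnegative. After tick $i_r$, all first coordinates $i\le i_r$ are therefore forbidden, whatever the coins and $f$. Up to tick $i_r$, the rules involve neither $c_r$ nor $f$. This proves (i).

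At the first tick of item 2, a faultless walker has $n_1\le i_r-5$. She has thus committed to a polynomial without seeing $c_r$. At the last tick of item 2 she has $n_1\ge i_r$, so she knows $c_r$ before item 3. Faultless walks therefore correspond to winning plays of the game, with the same information.

Let $s_0$ be the claim occupied at the first tick of the first Hold, or $\bot$ if a fault has occurred by then. Parts (ii) and (iii) follow from Lemma 3. ∎

#### B.2.3. The Three Arms

Assume $T\ge M+2$, and set
$$L=\Big\lfloor\frac T{M+2}\Big\rfloor,\qquad p=\frac1{10^4M^5},\qquad \lambda=2Mp,\qquad \kappa=\frac p{10^4M\sqrt T}.$$
Then $T\le3ML$. An arm *completes a step* whenever its pull count reaches a multiple of $L$. Any $T$ pulls complete at least $M$ steps, and the $k$th step is completed no earlier than period $kL$.

**Messages.** Arm $a$ has an independent uniform sign $\sigma_a\in\{-1,1\}$, and its mean will be $\frac12+\kappa\sigma_a$. It also has a sequence of $T$ messages, the $n$th of which is meant to be read at its $n$th pull. The messages are empty except for the following items.

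- Message $i_rL$ of arm 1 contains the coin $c_r$.
- For $1\le i\le M$, message $iL$ of arm $a$ contains at most one *notice*. It contains a notice of type $j\in\{2,\dots,M+1\}$ with probability
$$p(a,i,j)=p\cdot\big(2+\delta_j(a,i)-\delta_{j-1}(a,i)\big),\qquad \delta_t(a,i)=\varphi_t(a,i)-\varphi_t(a,i-1).$$
Given the coins, these draws are independent of one another and of the signs.
- If message $iL$ contains a notice of type $j$, then message $iL+T-jL$ of the same arm, if it exists, contains $\sigma_a$.

The probabilities are nonnegative. Since $\delta_1=\delta_{M+1}=0$, they sum over $j$ to the constant $\lambda$. By Lemma 5(i), the three arms are independent.

A notice of type $j$ received in period $kL$ leaves $L(j-k)^+$ periods in which the sign can be exploited. The probabilities are chosen so that these opportunities count faults. Summation by parts gives
$$\sum_{j=2}^{M+1}(\delta_j-\delta_{j-1})(j-k)^+=-\sum_{t=k}^M\delta_t.$$
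Suppose that step $k$ of a walk raises coordinate $a_k$ to the value $b_k$. For each $t$, telescoping gives
$$\sum_{k\le t}\delta_t(a_k,b_k)=\sum_a\big(\varphi_t(a,n_a(t))-\varphi_t(a,0)\big).$$
Consequently,
$$\sum_{k=1}^M\sum_{j=2}^{M+1}p(a_k,b_k,j)(j-k)^+=p\,(C_0-F),\tag{4}$$
where $C_0=2\sum_{k,j}(j-k)^++\sum_{t,a}\varphi_t(a,0)$. This constant does not depend on $f$, the coins, or the walk.

**Rewards.** We must deliver the messages through rewards that are i.i.d. given the parameter. We use the secret sharing of Shamir (1979).

Take a finite field $\mathbb F$ large enough to encode a message and to satisfy $3T^2/(|\mathbb F|-1)\le\kappa\sqrt T$. For each arm and each $n\le T$, independently choose a uniform polynomial $\Phi_n$ over $\mathbb F$, of degree less than $n$, whose value at zero is the $n$th message. The parameter $\theta_a$ consists of $\sigma_a$ and these polynomials.

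A pull draws three independent variables: a uniform $u\in\mathbb F\setminus\{0\}$, a uniform sign $\xi$, and a Bernoulli variable $\beta$ with mean $\frac12+2\kappa\sigma_a$. The reward is
$$R=\tfrac14+\tfrac12\beta+\xi\cdot{\rm code}\big(u,\Phi_1(u),\dots,\Phi_T(u)\big),$$
where ${\rm code}$ is a fixed injection into $(0,\frac18)$. The reward lies in $[0,1]$, has mean $\frac12+\kappa\sigma_a$, and determines $\beta$, $\xi$, and the encoded vector.

Observations at $\nu$ distinct points determine $\Phi_n$ for $n\le\nu$. For $n>\nu$, the observed values of $\Phi_n$ are uniform, whatever the $n$th message is. So the encoded vectors disclose exactly the first $\nu$ messages. This completes the definition of the instance associated with $(f,\mathcal C)$.

**Lemma 6 (Calls).** A call to the sampler can be simulated with one evaluation of $f$. The posterior law of the means does not depend on $f$.

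*Proof.* Decode the disclosed messages. By Lemma 5(i), the probabilities of the disclosed notices involve only disclosed coins. The remaining coins are therefore uniform, and we draw them. After evaluating $f(c_1,\dots,c_D)$, we know all the notice probabilities. We can then check that the state is possible and draw the remaining notices.

The posterior of the signs depends only on the observed variables $\beta$ and on the disclosed signs. Draw the signs from it. Finally, draw the polynomials uniformly subject to the messages and the observed values, and generate the future rewards. ∎

#### B.2.4. The Performance of a Policy

In the *ideal model*, the variables $\beta$ are fair coins and each arm draws its points $u$ without replacement. In that model the $n$th pull discloses the $n$th message, and the rest of the observation can be simulated from the disclosed messages without knowing $f$.

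The *quiet run* of a policy is its run in the ideal model with all notices and sign disclosures suppressed. Its first $M$ completed steps form a walk as in §B.2.2. Let $F^\pi$ be the number of faults of this walk.

**Lemma 7 (Faults cost reward).** Let $G=\kappa Lp/2$ and $V_0=T/2+GC_0$. Every policy satisfies
$$V(\pi)\le V_0-G\,\mathbb E[F^\pi]+G/50.$$
If $\Sigma(f)\in\mathcal C$, then $V^*\ge V_0-G/50$.

*Proof.* Let $Z=\sum_{t=1}^T\sigma_{A_t}$, where $A_t$ is the arm pulled in period $t$. Then $V(\pi)=T/2+\kappa\,\mathbb E[Z]$.

*Passing to the ideal model.* Each of the $3T$ variables $\beta$ has relative entropy at most $16\kappa^2$ with respect to a fair coin. By Pinsker's inequality, making them fair changes the law by at most $5\kappa\sqrt T$ in total variation. Excluding repeated points $u$ changes it by at most $\kappa\sqrt T$. Writing $\mathbb E'$ for expectation in the ideal model, we get
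$$|\mathbb E[Z]-\mathbb E'[Z]|\le12\kappa T^{3/2}\le0.004\,Lp.\tag{5}$$

*Upper bound.* In the ideal model an undisclosed sign is uniform given the policy's information. So $\mathbb E'[Z]$ is at most the expected number of periods in which some sign is already known to be positive.

Suppose the first notice is received at the $k$th completed step and has type $j$. The sign of its arm is positive with conditional probability $1/2$. Unless there is a second notice, at most $L(j-k)^+$ periods follow the disclosure of a sign. This number is zero if $k>M$. The probability that the arms carry two or more notices in total is at most $(3M\lambda)^2/2$.

Until the first notice, the run coincides with the quiet run. Condition on the coins and on the policy's randomness, including that of the sampler and of the simulated observations. This fixes the quiet walk $(a_k,b_k)$. The first notice then occurs at step $k$ with type $j$ with probability $(1-\lambda)^{k-1}p(a_k,b_k,j)$. By (4),
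$$\mathbb E'[Z]\le\frac{Lp}2\big(C_0-\mathbb E[F^\pi]\big)+\frac T2(3M\lambda)^2.$$
The last term is at most $54LM^5p^2\le0.006\,Lp$. Together with (5), the error is at most $Lp/100$. Multiplying by $\kappa$ gives the first claim.

*Lower bound.* Follow the faultless strategy of Lemma 5(ii), making $L$ consecutive pulls per step. At the first notice, stay on that arm until the promised disclosure. Keep the arm if its sign is positive, and otherwise switch to another. Ignore all other notices and disclosures. If there is no notice in the first $M$ steps, finish on arm 1.

A first notice of type $j$ at step $k$ contributes exactly $L(j-k)^+/2$ in expectation. We have $(1-\lambda)^{k-1}\ge1-M\lambda$, and the left side of (4) is at most $M^2\lambda$. Hence
$$\mathbb E'[Z]\ge\frac{Lp}2C_0-\frac L2M^3\lambda^2\ge\frac{Lp}2C_0-0.001\,Lp.$$
The second claim follows from (5). ∎

#### B.2.5. Completion of the Proof

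Let $D=\lfloor\log_2N\rfloor+1$, and choose a prime $q\in[12D,24D]$. Then $M=O((\log N)^{10})$, and the hypothesis on $T$ ensures $T\ge M+2$. From $T\le3ML$ and ${\rm Reg}^*\le2\kappa T$, we obtain
$$G=\Omega\big(\sqrt T/M^{12}\big),\qquad G=\Omega\big({\rm Reg}^*/M^6\big).\tag{6}$$

(a) Take $\mathcal C=\mathbb F_q$ and a uniformly random $f$. In the quiet run, the policy learns about $f$ only through its calls. By Lemmas 4 and 6, $\mathbb P(s_0=\Sigma(f))\le1/q\le1/12$. By Lemma 5(iii), $\mathbb E[F^\pi]\ge2/3$ on average over $f$, and hence for some fixed $f$. For that instance, Lemma 7 gives
$$V^*-V(\pi)\ge\big(\tfrac23-\tfrac1{25}\big)G\ge G/2.$$

(b) Take $\mathcal C=\{0\}$. If $\Sigma(f)=0$, then $V^*\ge V_0-0.02\,G$. If $\Sigma(f)=1$, every policy has $\mathbb E[F^\pi]\ge3/4$, so $V^*\le V_0-0.73\,G$. By Lemmas 4 and 6, the estimator has the same distribution whether $f$ is uniform subject to $\Sigma(f)=0$ or subject to $\Sigma(f)=1$. No number lies within $G/3$ of both ranges. So on some instance the error is at least $G/3$ with probability at least $1/2$.

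Both parts now follow from (6). The additional information allowed in the theorem is either independent of $f$ or produced by the simulation in Lemma 6. ∎

### B.3. Proof of Theorem 3

**Lower bound.** Apply Theorem 2(a), adding $K-3$ arms whose reward is always zero. These arms do not help. A pull of one of them can be replaced by a pull of arm 1 whose observation is discarded.

**Upper bound.** We first use successive elimination (Even-Dar et al., 2006) to dispose of the small blocks. Let $\varepsilon=C_1\log\log N/\log N$, with $C_1$ chosen below. Let $n_0$ be the largest power of two not exceeding $\varepsilon^2T/(K\log T)$. For large $T$, we have $\varepsilon\le1$ and $n_0\ge1$. Put $w_n=\sqrt{2\log T/n}$.

For $n=1,2,4,\dots,n_0$, bring each surviving arm to $n$ pulls. Then eliminate every arm whose empirical mean is more than $4w_n$ below the largest one. Let $b$ be the empirical leader at the last stage. Afterwards, run the IRS policy of Proposition 1 on the survivors.

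Let $\mathcal G$ be the event that, for all $a$ and $n\le T$, the average of the first $n$ rewards of arm $a$ is within $w_n$ of $\mu_a$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2/T^2$ for $T\ge K$. On $\mathcal G$:

- a best arm survives;
- an arm that survives stage $n$ has $\Delta_a\le6w_n$;
- every eliminated arm has $\Delta_a>2w_{n_0}\ge\Delta_b$.

The elimination phase therefore has expected regret $O(K\sqrt{n_0\log T})=O(\varepsilon\sqrt{KT})$.

Next we exhibit a good block policy on the survivors. Form $\tilde\omega$ from $\omega$ by redrawing the parameters and unseen rewards of the eliminated arms from their posterior. The arms remain independent given the history, so $\tilde\omega$ has the same law as $\omega$. It also produces the same elimination phase.

Run a virtual copy of Opt on $\tilde\omega$ from the beginning. Serve its requests for surviving arms as in Lemma 1. Serve its other requests from $\tilde\omega$, without real pulls. If real time remains when it finishes, spend that time on $b$. This is a non-anticipating block policy.

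Let $\tilde N_a$ be the virtual counts and $\tilde\Delta_a$ the gaps under $\tilde\omega$. Suppose that $\mathcal G$ holds for both outcomes. The survivors then have the same gaps under both, and the regret after elimination is at most
$$(1+\varepsilon)\sum_{a\text{ surviving}}\Delta_a\tilde N_a+\Delta_b\sum_{a\text{ eliminated}}\tilde N_a\ \le\ (1+\varepsilon)\sum_a\tilde\Delta_a\tilde N_a.$$
Its expectation, including the complementary event, is at most $(1+\varepsilon){\rm Reg}^*+4/T$. By Proposition 1, the IRS policy adds at most $1/T$. Using (1), the complete policy satisfies $V^*-V(\pi)=O(\varepsilon\sqrt{KT})$.

Every survivor starts from $n_0$ pulls, so it can receive at most
$$m=\Big\lceil\log_{1+\varepsilon}\frac{T+1}{n_0+1}\Big\rceil=O\Big(\frac1\varepsilon\log\frac{K\log T}\varepsilon\Big)=O\Big(\frac{\log N}{C_1}\Big)$$
blocks. The budget is $K^{O(Km+\log T)}$. This is at most $N$ when $C_1$ and $C$ are large enough in terms of $K$. ∎

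## C. Proof of Corollary 1

Counting independent sets in graphs of maximum degree three is $\#\mathrm P$-complete (Greenhill, 2000). For such a graph on $D$ vertices, let
$$f(x)=\prod_{\{u,v\}\text{ an edge}}(1-x_ux_v).$$
This polynomial has degree at most three in each variable, and $\Sigma(f)$ is the number of independent sets modulo $q$.

For a prime $q\ge12D$ of polynomial size, build the instance of §B.2 with $\mathcal C=\mathbb F_q$. By (6), we can choose a perfect square $T$, polynomial in $D$, such that $T^{1/2-\delta}\le G/10$. With a field $\mathbb F$ of polynomial size and a binary encoding for ${\rm code}$, Lemma 6 provides a polynomial-time sampler.

By Lemma 7, the assumed policy has $\mathbb E[F^\pi]\le\frac1{10}+\frac1{25}$. Lemma 5(iii) then gives $\mathbb P(s_0\ne\Sigma(f))<1/5$ in its quiet run. The quiet run can be simulated in polynomial time, so a majority vote over repetitions recovers $\Sigma(f)$ with high probability.

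Repeat this for the first $D+1$ primes above $12D$. Their product exceeds $2^D$, so the Chinese remainder theorem gives the number of independent sets. ∎
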